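# An Inverse-Cube Lower Bound for Windowed Tracking of Crowded Random-Walk Targets

Claude

*Autonomous unpublished manuscript*

## Abstract

Convolutional trackers scale to large areas because each output pixel is computed from a bounded window of recent measurements. Existing transfer theorems compare such a network with itself on small and large areas. We compare it with the Bayes filter. We consider Poisson targets that follow Gaussian random walks in the plane and are sufficiently crowded relative to their detection probability. If targets never die, every tracker limited to radius $R$, or to the last $K$ frames, has excess mean squared error at least of order $R^{-3}$, or $K^{-3}$. The bound holds at fixed density and for arbitrary nonlinear trackers. With death probability $\mu$, it persists up to scales of order $\mu^{-1/2}$. It also applies to window-trained convolutional networks under a mild bound on their filter norms. Without deaths, and with clutter proportional to the target density, a single convolution attains the rate once the density is large compared with the time horizon. The exponent 3 is therefore optimal among bounds that are uniform in the density.

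## 1. Introduction

A multi-target tracking (MTT) system has to locate many moving objects from measurements that do not reveal their origin. The Bayes filter for this problem is known [1], but it couples all targets through data association. Large-scale trackers therefore work locally, for example by splitting the targets into groups [2]. This raises the question of how much accuracy locality costs.

Owerko et al. [3], [4] proposed a particularly simple local tracker. They train a convolutional neural network (CNN) to predict a target intensity image on a small window, and then run it on a much larger area. Their theorem bounds the loss on the plane by the loss on the window plus a padding error, which vanishes when the window is wide enough. It leaves open how far either loss is from the Bayes optimum.

Related results suggest that this gap might close very quickly. Optimal gains for linear spatially invariant systems decay exponentially under analyticity conditions [5]. Localizing a nonlinear filter has an exponentially small cost when the dynamics mix locally and interact weakly [6]. Local approximation of association posteriors has been studied for two point sets on the line [7].

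The physics of monitored diffusion points the other way. Replica field theories predict power-law posterior correlations for a weakly observed conserved density [8]–[10], with an error spectrum proportional to the wavenumber [9, Eq. (17)]. These calculations are not rigorous for discrete particles, and they describe correlations rather than the loss of local estimators. The phases of tracking a single diffusing target are studied in [11].

In this paper, we prove that the cost of locality is polynomial for crowded random-walk targets that never die. To come within $\epsilon$ of the Bayes loss per unit density, the radius and the number of frames must both be at least of order $\epsilon^{-1/3}$. We first establish the predicted error spectrum, up to constants, for the exact Bayes filter. We then show that a local tracker cannot reproduce it. We also construct a convolutional tracker with the matching rate in a high-density regime. To our knowledge, no earlier result gives a polynomial lower bound for all local multi-target trackers.

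## 2. Problem Overview

Frames are indexed by their *age* $j=0,1,2,\dots$, with $j=0$ the present. Let $\mathcal X_j\subset\mathbb R^2$ be the target positions and $\mathcal Z_j\subset\mathbb R^2$ the unlabeled measurements. We write $g_v$ for the density of $\mathcal N(0,vI)$, and $D_R$ for the disc of radius $R$ about the origin.

The targets form a stationary Poisson system of density $\lambda$. Between frames, each target dies with probability $\mu\in[0,1)$ and otherwise takes an independent $\mathcal N(0,I)$ step. This fixes the unit of length. Births are Poisson with intensity $\lambda\mu$ per frame.

In each frame, each target is detected independently with probability $p\in(0,1)$. A detection reports its position plus $\mathcal N(0,\sigma^2I)$ noise, where $\sigma>0$. Clutter is Poisson with intensity $\kappa\lambda$ per frame, where $\kappa\ge0$.

As in [3], the target and measurement images are

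$$U(x)=\sum_{y\in\mathcal X_0}g(x-y),\qquad V_j(x)=\sum_{z\in\mathcal Z_j}g_{\sigma^2}(x-z),$$

where $g=g_{\sigma_U^2}$ is a fixed pulse. Let $\mathcal F_T$ be the $\sigma$-field generated by the frames of age $j<T$, where $T\le\infty$. The Bayes loss with these frames is

$$\mathcal L_T^*=\mathbb E\big|U(0)-\mathbb E[U(0)\mid\mathcal F_T]\big|^2 .$$

Throughout, $c$ and $C$ are positive constants that depend only on $(p,\sigma,\sigma_U,\kappa)$. They never depend on $\lambda$, $\mu$, or any window size.

## 3. Local Trackers and Convolutional Neural Networks

A tracker is *$(R,K)$-local* if its output at $x$ depends only on measurements of age $j<K$ within distance $R$ of $x$. By stationarity, the smallest loss of such a tracker is

$$\mathcal L^*_{R,K}=\mathbb E\big|U(0)-\mathbb E[U(0)\mid\mathcal Z_j\cap D_R,\ j<K]\big|^2 .$$

This benchmark allows unlimited computation and full knowledge of the model.

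Now consider a CNN $\Phi(V;\mathcal H)$ with input channels $V_0,\dots,V_{K-1}$. It has $L$ layers, filters $h_l^{ff'}$ supported in a centered square of width $W$, and 1-Lipschitz pointwise nonlinearities. Put $H=\prod_l\max_f\sum_{f'}\|h_l^{ff'}\|_1$, where $f$ indexes output channels and $f'$ input channels.

Let $\mathcal C_A$ be the centered square of width $A$, and $\sqcap_A$ its indicator. For $B\le A$, the losses on the plane and on a training window are

$$\mathcal L(\mathcal H)=\mathbb E|\Phi(V;\mathcal H)(0)-U(0)|^2,\qquad
\mathcal L_\sqcap(\mathcal H)=\frac1{B^2}\int_{\mathcal C_B}\mathbb E|\Phi(\sqcap_AV;\mathcal H)(x)-U(x)|^2dx .$$

The theorem of [3], [4] bounds $\mathcal L$ by $\mathcal L_\sqcap$ plus nonnegative terms that vanish when $A\ge B+LW$. We bound both losses from below.

## 4. A Lower Bound for Windowed Multi-Target Tracking

Our analysis requires enough missed targets for their identities to be confused.

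**Assumption 1.** $\lambda(1-p)^2/p\ge C_0$, where $C_0$ is an absolute constant fixed in Appendix B.

The assumption holds for any $p<1$ if the density is high enough, and for any density if $p$ is small enough. It needs no clutter, and the sensor noise may be arbitrarily small.

**Theorem 1.** *Let Assumption 1 hold, and let $1\le R\le\infty$ and $1\le K\le T\le\infty$. Suppose that $r=\min(R,K)$ is finite and*

$$r\le c\,\min(T,\mu^{-1/2}).\tag{1}$$

*Then*

$$\mathcal L^*_{R,K}\ \ge\ \mathcal L^*_T+c\,\lambda\,r^{-3}.\tag{2}$$

When $\mu=0$ and $T=\infty$, condition (1) is void. A single fixed tracking problem then satisfies (2) at every scale.

The effect reaches much farther than the targets travel. Take $\mu=0$, $T=K$ and $R=cK$. A target typically moves a distance of order $\sqrt K$, and it covers distance $R$ with probability exponentially small in $K$. Yet discarding the measurements beyond $R$ costs at least order $K^{-3}$.

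The bound carries over to the networks of Section 3.

**Corollary 1.** *Let Assumption 1 hold and $K\le T$. If $r=\min(K,LW)\ge1$ satisfies (1) and $H\le ce^{cr^2}$, then*

$$\mathcal L(\mathcal H)\ge\mathcal L_T^*+c\lambda r^{-3}.$$

*The same statement holds for $\mathcal L_\sqcap(\mathcal H)$ with $r=\min(K,LW,A)$.*

Under these conditions, no sharpening of the padding terms in [3], [4] can certify a smaller excess loss. The condition on $H$ is there because Gaussian pulses carry faint traces of distant measurements into the window. If the measurement pulses are cut off at a fixed radius, Theorem 1 applies directly to any architecture with a bounded receptive field.

The proofs are in Appendices A–C and have three steps. First, targets are conserved, so averaging over time makes the Bayes error spectrum at most of order $|k|$ at spatial frequency $k$. Second, an undetected target can be hidden along an unpredictable path, so the spectrum is also at least of order $|k|$. Third, the resulting cusp at $k=0$ forces the Bayes error to correlate with noise generated far outside the window. The error of a local tracker is almost uncorrelated with that noise.

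## 5. A Matching Architecture

The next result shows that one linear convolutional layer attains the rate at high density. Its kernels come from a Kalman filter for each spatial frequency. The total weight of all discarded frames is spread evenly over the retained ones, and the result is cut off in space. Equation (17) defines them.

**Theorem 2.** *Let $\mu=0$ and $\kappa>0$. For each integer $r\ge1$ there are kernels $v_0,\dots,v_{r-1}$, supported in $D_r$ and independent of $\lambda$, such that the tracker*

$$\hat U(x)=\lambda+\sum_{j<r}\Big(\sum_{z\in\mathcal Z_j}v_j(x-z)-\lambda(p+\kappa)\int v_j\Big)$$

*satisfies, for every $\lambda>0$ and every finite $T\ge r$,*

$$\mathbb E|\hat U(0)-U(0)|^2\le\mathcal L_T^*+C\,(\lambda r^{-3}+T^2).$$

If in addition Assumption 1 holds, $r\le cT$, and $\lambda\ge T^2r^3$, the two theorems give

$$c\lambda r^{-3}\le\mathcal L^*_{r,r}-\mathcal L_T^*\le C\lambda r^{-3}.$$

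Hence the exponent 3 in Theorem 1 cannot be lowered. The proof is in Appendix D.

## 6. Conclusions

We bounded what any windowed tracker can achieve for crowded random-walk targets. Below the scales set by deaths and by the available history, its excess loss is at least of order the inverse cube of the window size. This limit remains even when transfer from the training window to the plane is exact.

The results have three limitations. The matching upper bound needs the density to grow with the horizon, so the exact rate at fixed density is open. The constant $C_0$ is large and has not been optimized. Finally, the sparse constant-velocity scenario simulated in [3] lies outside our assumptions.

## Appendix A. The Error Spectrum and Its Upper Bound

We write $\|\cdot\|$ for the $L^2$ norm of a function or a random variable, and $\hat\varphi(k)=\int\varphi(x)e^{-ik\cdot x}dx$. Put $\delta=1/T+\sqrt\mu$.

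**Poisson tools.** An *object* $\omega$ is either a clutter point or a target with its whole trajectory and its measurements. Objects form a Poisson process, whose intensity we call $\nu$. We use two standard facts [12, Chs. 4 and 18].

The first is Mecke's formula. Let $0<\nu(\mathcal A)<\infty$. Reweighting the law by the number of objects in $\mathcal A$, divided by $\nu(\mathcal A)$, amounts to adding one independent object with law $\nu(\cdot\mid\mathcal A)$.

For the second, let $\mathsf D_\omega F$ be the change in a square-integrable variable $F$ when $\omega$ is added. Then

$$\|F\|^2=\sum_{n\ge0}\frac1{n!}\int\big(\mathbb E\,\mathsf D_{\omega_1}\cdots\mathsf D_{\omega_n}F\big)^2d\nu^n.\tag{3}$$

Write $\dot F(\omega)=\mathbb E\,\mathsf D_\omega F$, and let $\Sigma(f)$ be the centered sum of $f\in L^2(\nu)$ over all objects. Equation (3) and polarization give

$$\int\dot F^2d\nu\le\|F\|^2,\qquad\mathbb E[F\,\Sigma(f)]=\int f\dot F\,d\nu.\tag{4}$$

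**Spectra.** Let $X_j(\varphi)$ and $Z_j(\varphi)$ be the centered sums of $\varphi$ over $\mathcal X_j$ and $\mathcal Z_j$. A bounded translation-invariant bilinear form on $L^2(\mathbb R^2)$ can be written as $(2\pi)^{-2}\int S\,\hat\varphi\,\overline{\hat\psi}$. We call $S$ its spectrum. Inequalities between spectra hold almost everywhere. Set

$$a=(1-\mu)e^{-|k|^2/2},\qquad b=e^{-\sigma^2|k|^2/2},\qquad\eta=\kappa+p-p^2b^2 .$$

The covariance of $X_i$ and $X_j$ has spectrum $\lambda a^{|i-j|}$. Conditioning on the trajectories gives

$$Z_j(\psi)=pX_j(g_{\sigma^2}*\psi)+\xi_j(\psi).\tag{5}$$

The noises $\xi_j$ have spectrum $\lambda\eta$. They are uncorrelated with each other and with every $X_i$.

The Bayes error is $e_T(\varphi)=X_0(\varphi)-\mathbb E[X_0(\varphi)\mid\mathcal F_T]$. Its spectrum $S_T$ lies in $[0,\lambda]$, decreases with $T$, and is invariant under reflecting either coordinate. Note that $\mathcal L_T^*=\|e_T(g)\|^2$.

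For an integer $n>\sigma^2$, define the error of a time-averaging estimator by

$$\zeta_n(\varphi)=X_0(\varphi)-\frac1{np}\sum_{j=n}^{2n-1}Z_j(\psi_j),\qquad\psi_j=(1-\mu)^jg_{j-\sigma^2}*\varphi.\tag{6}$$

**Lemma 1.** *We have*

$$\|\zeta_n(\varphi)\|^2\le C\lambda\big(n\|\nabla\varphi\|^2+(n\mu+1/n)\|\varphi\|^2\big)
\qquad\text{and}\qquad S_T(k)\le C\lambda(|k|+\delta).$$

*Proof.* By (5), $\zeta_n(\varphi)$ is the average over $j$ of $X_0(\varphi)-X_j(g_{\sigma^2}*\psi_j)$, minus the average of $\xi_j(\psi_j)/p$. Each term of the first average has spectrum $\lambda(1-a^{2j})\le\lambda j(|k|^2+2\mu)$. The second average has spectrum at most $C\lambda/n$. This proves the first claim.

If $2n\le T$, the estimator in (6) is $\mathcal F_T$-measurable, so $S_T\le C\lambda(n|k|^2+n\mu+1/n)$. Take $n=\lfloor1/(2|k|+2\delta)\rfloor$. If this $n$ does not exceed $\sigma^2$, then $|k|+\delta\ge c$, and $S_T\le\lambda$ suffices. ∎

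## Appendix B. Hiding a Target

**Lemma 2.** *Under Assumption 1, and if $\mu\le p/2$,*

$$S_K(k)\ge c\lambda/K\quad\text{for }|k|\le c/K,\qquad\qquad S_\infty(k)\ge c\lambda|k|\quad\text{for }|k|\le c .$$

The proof is a change-of-measure bound in the style of Bobrovsky and Zakai [13], averaged over the unpredictable paths of Benjamini, Pemantle and Peres [14]. Such paths have been used before for detection [15] and synchronization [16]. Here the targets themselves are ordinary random walks. The hidden path is made unpredictable by passing it from one target to another.

*Proof.* **Step 1: interchangeable targets.** Let $\tau=\lfloor1/p\rfloor\ge1/(2p)$. Tile the plane with square cells of side $\sqrt\tau$, with cell $z\in\mathbb Z^2$ centered at $\sqrt\tau z$. Fix $m\ge1$. *Stage* $n\in\{0,\dots,m\}$ is the frame of age $(m-n)\tau$.

From one stage to the next, a target survives undetected with probability $(1-\mu)^\tau(1-p)^\tau\ge(1-p)/(2e)$. Given this, its new position has density at least $e^{-9}/(2\pi\tau)$ on the $5\times5$ block of cells centered at its current cell. So, for a small absolute constant $c_0$ and $\theta=c_0(1-p)$, the model can be generated as follows.

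- At each stage, each target is declared *active* independently with probability $\theta$.
- An active target survives undetected through the next stage and lands uniformly in its $5\times5$ block.
- An inactive target draws its measurements and its next state from the residual law.

Active targets in the same cell thus have identically distributed futures. Their number is Poisson with mean $\Lambda=\lambda\tau\theta$. Put

$$q=\theta/25,\qquad\beta=\frac4{q\Lambda}=\frac{100}{\lambda\tau\theta^2}\le\frac{200}{c_0^2C_0}.$$

**Step 2: the change of measure.** A *route* is a sequence of cells $\gamma_0,\dots,\gamma_m$ whose steps all lie in $\{1,2\}^2$ or all lie in $\{-1,-2\}^2$. Let $N_n$ count the active targets in $\gamma_n$ at stage $n$. Let $J_n$ count those among them that are active in $\gamma_{n+1}$ at stage $n+1$. Given the past, $J_n$ is $\mathrm{Binomial}(N_n,q)$. Define

$$M_\gamma=\frac{N_0}\Lambda\prod_{n<m}f_n,\qquad f_n=\frac{J_n}{qN_n},$$

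with $f_n=1$ if $N_n=0$. Then $\mathbb EM_\gamma=1$.

We follow the effect of each factor on the unlabeled positions, activity flags and measurements. By Mecke's formula, $N_0/\Lambda$ adds an independent active target in $\gamma_0$, together with its past measurements. Reweighting by $f_n$ picks one of the $N_n$ targets uniformly and conditions it to be active in $\gamma_{n+1}$ at the next stage. These targets are interchangeable, so the unlabeled outcome has the same law if we always pick the added one. All other objects then evolve as usual.

By induction, reweighting by $M_\gamma$ has two effects on $\mathcal X_0$ and the measurements. It adds to $\mathcal X_0$ a uniform point of cell $\gamma_m$. It also adds independent measurements of age at least $m\tau$, whose law depends only on $\gamma_0$. Therefore:

- (a) $\mathbb E[M_\gamma X_0(\varphi)]$ is the average of $\varphi$ over cell $\gamma_m$.
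- (b) $\mathbb E[M_\gamma\mid\mathcal F_K]=1$ if $K\le m\tau$.
- (c) $\mathbb E[M_\gamma\mid\mathcal F_\infty]$ depends on $\gamma$ only through $\gamma_0$.

**Step 3: second moments.** For two routes, let $|\gamma\cap\gamma'|$ be the number of stages $n<m$ with $\gamma_n=\gamma'_n$. We claim that, if $\beta\le1$,

$$|\mathbb EM_\gamma M_{\gamma'}-1|\le(1+\beta)^{|\gamma\cap\gamma'|}-1.\tag{7}$$

A target makes a *visit* when it is active in $\gamma_n$ or $\gamma_n'$ at a stage $n<m$. The numbers of first visits at distinct stage–cell pairs count disjoint sets of objects. They are therefore independent Poisson variables. At a shared stage $n$, call this number $N_n^*$. Clearly $N_n^*\le N_n$.

Consider a target that makes a visit $l$ stages before a shared stage $n$. Its cell differs from $\gamma_n$ by at least $l$ in the first coordinate. In cell units, it takes one step within its block and then $l-1$ standard Gaussian steps. So it is in $\gamma_n$ at stage $n$ with probability at most

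$$\pi_l=\mathbb P\big(|\mathcal N(0,l-1)|\ge l-3\big).$$

The sum $\sum_l\pi_l$ is finite. Choosing $c_0$ small enough gives

$$\mathbb EN_n^*\ge\Lambda\Big(1-2\theta\sum_l\pi_l\Big)\ge\Lambda/2 .$$

Hence $t_n=\min\{1,2/(1+N_n^*)\}$ satisfies $\mathbb Et_n\le4/\Lambda$.

Let $\mathcal G$ be generated by all trajectories and flags, each stopped at its first visit. Let $\mathcal G_n$ add the full history through stage $n$. A target that visits at stage $n$ has already been stopped, so $\mathcal G_n$ reveals nothing about its next transition.

Consequently $\mathbb E[f_nf_n'\mid\mathcal G_n]=1$ if $\gamma_n\ne\gamma_n'$ or $N_n=0$. Otherwise, the multinomial moments give

$$\mathbb E[f_nf_n'\mid\mathcal G_n]=1-\frac1{N_n}+\frac{\mathbf 1\{\gamma_{n+1}=\gamma'_{n+1}\}}{qN_n}\in\Big[1-t_n,\ 1+\frac{t_n}q\Big].$$

The endpoints are nonnegative and $\mathcal G$-measurable. We can therefore condition successively for $n=m-1,\dots,1$ and pull them out.

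The remaining factor is $J_0J_0'/(q\Lambda)^2$. Its conditional mean given $\mathcal G_0$ is a function of $(N_0,N_0')$, so it is independent of the $t_n$ with $n\ge1$. Its mean is $1+1/(q\Lambda)$ if the routes share their first two cells, and $1$ otherwise. By independence,

$$(1-\beta)^{|\gamma\cap\gamma'|}\le\mathbb EM_\gamma M_{\gamma'}\le(1+\beta)^{|\gamma\cap\gamma'|},$$

which implies (7).

**Step 4: averaging over routes.** By [14, Theorem 1.1], there is an integer process with steps $\pm1$ whose value $l$ steps ahead, given any history, has all point probabilities at most an absolute constant times $l^{-3/4}$. Start two independent copies at $0$, and map the value $s$ at time $n$ to $(3n+s)/2$. This gives a random route $\Gamma$ with $\Gamma_0=0$ and

$$\mathbb P(\Gamma_{n+l}=z\mid\Gamma_0,\dots,\Gamma_n)\le C_1l^{-3/2},$$

where $C_1\ge1$ is absolute. Let $C_2=C_1\sum_{l\ge1}l^{-3/2}$, and fix $C_0$ so large that $\beta C_2\le1/2$.

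For an independent copy $\Gamma'$, expanding the power gives

$$\sum_{z}\mathbb E\big[(1+\beta)^{|\Gamma\cap(z+\Gamma')|}-1\big]
=\sum_{\emptyset\ne I\subset\{0,\dots,m-1\}}\beta^{|I|}\,\mathbb P(\Gamma-\Gamma'\text{ is constant on }I)
\le m\sum_{i\ge1}\beta^iC_2^{i-1}\le2\beta m .$$

In the first inequality, we summed over the first element of $I$ and then over its successive gaps.

For summable real weights $u$, set

$$\Theta^\pm=\sum_zu(z)\,\mathbb E_\Gamma[M_{z\pm\Gamma}-1],$$

where $\mathbb E_\Gamma$ averages over the route only. By (7) and $2|u(z)u(z')|\le u(z)^2+u(z')^2$,

$$\|\Theta^\pm\|^2\le2\beta m\sum_zu(z)^2.\tag{8}$$

**Step 5: the spectral bounds.** Let $Y$ be uniform in cell $\Gamma_m$. Both its coordinates lie in $[m\sqrt\tau/2,\,3m\sqrt\tau]$. Take a real Schwartz function $\varphi$ with $\hat\varphi$ supported in the square $|k|_\infty<\pi/\sqrt\tau$. Put $\psi^\pm(x)=\mathbb E\varphi(x\pm Y)$. By (a),

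$$\mathbb E[X_0(\varphi)\Theta^\pm]=\sum_zu(z)\psi^\pm(\sqrt\tau z).$$

Any $\psi$ band-limited to this square satisfies $\sum_z\psi(\sqrt\tau z)^2=\|\psi\|^2/\tau$.

If $K\le m\tau$, then (b) gives $\mathbb E[\Theta^+\mid\mathcal F_K]=0$. We may then replace $X_0(\varphi)$ by $e_K(\varphi)$ in the identity for $\Theta^+$. Choose $u(z)=\psi^+(\sqrt\tau z)$. Cauchy–Schwarz and (8) give $\|e_K(\varphi)\|^2\ge\|\psi^+\|^2/(2\beta m\tau)$. On the square, this means

$$S_K(k)\ge\frac{\lambda\theta^2}{200\,m}\big|\mathbb Ee^{ik\cdot Y}\big|^2.\tag{9}$$

For every $m$, (c) gives $\mathbb E[\Theta^+-\Theta^-\mid\mathcal F_\infty]=0$. The same argument with $\psi^+-\psi^-$ yields

$$S_\infty(k)\ge\frac{\lambda\theta^2}{200\,m}\big(\mathbb E\sin(k\cdot Y)\big)^2.\tag{10}$$

In (9), take $m=K$ and $|k|_1\le1/(3K\sqrt\tau)$. Then $|k\cdot Y|\le1$, which proves the first claim.

For the second, by symmetry let $k\neq0$ lie in the positive quadrant, with $|k|_1\le1/(3\sqrt\tau)$. Take $m=\lfloor1/(3\sqrt\tau|k|_1)\rfloor$. Then $k\cdot Y\in[1/12,1]$, and (10) gives $S_\infty(k)\ge c\lambda|k|$. ∎

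## Appendix C. Proofs of Theorem 1 and Corollary 1

We first show that data near the origin, however old, are almost uncorrelated with the error (6) far from the origin.

**Lemma 3.** *Let $R\ge C$ be an integer. Let $\varphi$ be a Schwartz function with $|\varphi|\le1$ that vanishes on $D_{3R}$. If $F$ is a square-integrable function of $\mathcal X_0\cap D_R$ and $(\mathcal Z_j\cap D_R)_{j\ge0}$, then*

$$|\mathbb E[F\zeta_R(\varphi)]|\le C\sqrt\lambda\,e^{-cR}\|F\|.$$

*Proof.* We have $\zeta_R(\varphi)=\Sigma(f)$ with

$$f(\omega)=\varphi(x_0)-\frac1{Rp}\sum_{j=R}^{2R-1}\psi_j(z_j).$$

Here $x_0$ is the present position of $\omega$, $z_j$ is its measurement of age $j$, and absent terms are zero. Thus $|f|\le C$. By (4), we must bound $\int f\dot F\,d\nu$.

Only three kinds of object contribute. Each has an *entry point* $x$:

- An *old* target is alive at age $2R$ and enters at its position at that age.
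- A target born later enters at its birth position.
- A clutter point of age less than $2R$ enters at its own position.

Entry points have intensity at most $C\lambda R$. Let $\mathbb E_x$ denote expectation under $\nu$ given the object's history up to entry. For an old target, this history includes all its measurements of age at least $2R$.

For an old target, each $p^{-1}\psi_j(z_j)$ has the same conditional mean as $\varphi(x_0)$, namely $(1-\mu)^{2R}(g_{2R}*\varphi)(x)$. Hence

$$\mathbb E_xf=0\quad\text{for old targets}.\tag{11}$$

*Case $|x|\le2R$.* The conditional means of $|\varphi(x_0)|$ and $|\psi_j(z_j)|$ are each at most $(g_v*|\varphi|)(x)$ for some $0\le v\le2R$. This is at most $e^{-R/4}$, because $\varphi$ vanishes within distance $R$ of $x$. So $\mathbb E_xf^2\le Ce^{-R/4}$, and

$$|\mathbb E_x[f\dot F]|^2\le Ce^{-R/4}\,\mathbb E_x\dot F^2 .$$

*Case $|x|>2R$.* Let $\mathcal A$ be the event that $x_0$, or some $z_j$ with $j<2R$, lies in $D_R$. Its conditional probability is at most

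$$\epsilon(x)=(2R+1)e^{-(|x|-R)^2/(6R)}\le1/2 .$$

Off $\mathcal A$, $\dot F$ equals a number $\dot F_0$ determined by the history up to entry. In particular, $\dot F_0^2\le2\mathbb E_x\dot F^2$. Moreover, $\dot F_0=0$ unless the object is an old target. So (11) gives $\mathbb E_x[f\dot F_0]=0$ in all cases, and

$$|\mathbb E_x[f\dot F]|^2=|\mathbb E_x[f(\dot F-\dot F_0)\mathbf 1_{\mathcal A}]|^2\le C\epsilon(x)\,\mathbb E_x\dot F^2 .$$

Integrate over entries, and apply Cauchy–Schwarz and (4). This gives

$$\Big|\int f\dot F\,d\nu\Big|^2\le C\lambda R\Big(R^2e^{-R/4}+\int_{|x|>2R}\epsilon(x)\,dx\Big)\|F\|^2\le C\lambda e^{-cR}\|F\|^2.\qquad∎$$

*Proof of Theorem 1.* By choosing the constant in (1) small, we may assume that $\mu\le p/2$ and that $r\delta$ is as small as needed.

**The case $r=K$.** We have

$$\mathcal L^*_{R,K}-\mathcal L_T^*\ge\mathcal L_K^*-\mathcal L_T^*=(2\pi)^{-2}\int(S_K-S_T)\,\hat g^2,$$

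and the integrand is nonnegative. By Lemmas 1 and 2, it is at least $c\lambda/K$ on a disc of radius $c/K$. This gives (2).

**The case $r=R$.** The loss $\mathcal L^*_{R,K}$ decreases with $R$, so it suffices to treat integers $R$ above a fixed constant. Define

$$Q(\varphi)=\mathbb E[e_T(g)e_T(\varphi)]=(2\pi)^{-2}\int S_T\,\hat g\,\overline{\hat\varphi}.$$

We construct a function $\varphi$ that vanishes on $D_{3R}$ and has $Q(\varphi)\ge c\lambda/R$.

Let $\phi_s(x)=e^{-|x|^2/(2s^2)}$. Both $\hat g$ and $\hat\phi_s$ are positive, so Lemma 2 gives

$$Q(\phi_s)\ge c\lambda/s\qquad(s\ge1).\tag{12}$$

For any Schwartz function $\Psi$, Lemma 1 and a change of variables give

$$|Q(\Psi(\cdot/s))|\le C\lambda(1/s+\delta)\int(1+|k|)|\hat\Psi(k)|\,dk.\tag{13}$$

Fix a smooth radial $\chi$ with $0\le\chi\le1$, equal to $1$ on $D_3$ and supported in $D_4$. For $M\ge2$, set

$$\Psi_0=\chi\cdot(\phi_M-\phi_{M^2}),\qquad\varphi=\phi_{MR}-\phi_{M^2R}-\Psi_0(\cdot/R).$$

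Then $|\varphi|\le1$, and $\varphi$ vanishes on $D_{3R}$. The function $\Psi_0$ and its derivatives up to order four are $O(M^{-2})$, so $|\hat\Psi_0(k)|\le CM^{-2}(1+|k|)^{-4}$. If $\delta\le1/(M^2R)$, then (12) and (13) yield

$$Q(\varphi)\ge\frac{c\lambda}{MR}-\frac{C\lambda}{M^2R},$$

with constants independent of $M$.

Fix $M$ large. The condition on $\delta$ then follows from (1), and it implies $2R\le T$ and $R^2\mu\le1$. We also have $\|\nabla\varphi\|\le C$ and $\|\varphi\|\le CR$. With Lemma 1, we obtain

$$Q(\varphi)\ge c\lambda/R,\qquad\|\zeta_R(\varphi)\|^2\le C\lambda R.\tag{14}$$

Let $\hat u$ be the optimal $(R,K)$-local estimate of $U(0)$, and put $\Delta=\mathbb E[U(0)\mid\mathcal F_T]-\hat u$. By orthogonality, $\|\Delta\|^2=\mathcal L^*_{R,K}-\mathcal L_T^*$. Since $U(0)=\lambda+X_0(g)$,

$$e_T(g)=F+X_0(g\mathbf 1_{D_R^c})-\Delta,\qquad F=\lambda+X_0(g\mathbf 1_{D_R})-\hat u .$$

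The variable $F$ meets the conditions of Lemma 3, and $\|F\|\le C\sqrt\lambda$. Also $\|X_0(g\mathbf 1_{D_R^c})\|\le C\sqrt\lambda e^{-cR}$.

The difference $\zeta_R(\varphi)-e_T(\varphi)$ is $\mathcal F_T$-measurable, hence orthogonal to $e_T(g)$. So (14) and Lemma 3 give

$$\frac{c\lambda}R\le Q(\varphi)=\mathbb E[e_T(g)\zeta_R(\varphi)]\le C\lambda e^{-cR}+C\sqrt{\lambda R}\,\|\Delta\| .$$

For $R$ above a fixed constant, this implies $\|\Delta\|^2\ge c\lambda R^{-3}$. ∎

*Proof of Corollary 1.* If $r=K$, apply Theorem 1 with $R=\infty$. Otherwise, the output at a point $x$ depends only on input values within distance $2r$ of $x$. In the windowed case, this holds for every $x\in\mathcal C_B$.

In each $V_j$, replace the contribution of measurements farther than $3r$ from $x$ by its mean. The modified output at $x$ is $(3r,K)$-local. By Theorem 1, its $L^2$ distance from $\mathbb E[U(x)\mid\mathcal F_T]$ is at least $c\sqrt\lambda\,r^{-3/2}$.

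Each $\mathcal Z_j$ is Poisson with intensity $\lambda(p+\kappa)$. So every relevant input value changes by at most $C\sqrt\lambda e^{-r^2/(2\sigma^2)}$ in $L^2$. By Minkowski's inequality in each layer, the output changes by at most $H$ times this amount. With a small enough constant in the bound on $H$, the change is at most half the distance above. The triangle inequality and orthogonality give the claim at $x$. For $\mathcal L_\sqcap$, average over $x\in\mathcal C_B$. ∎

## Appendix D. Proof of Theorem 2

Let $\mathcal L_T^{\rm lin}$ be the smallest loss among estimators $\lambda+\sum_{j<T}Z_j(\psi_j)$ with $\psi_j\in L^2$, and their mean-square limits. Clearly $\mathcal L_\infty^{\rm lin}\le\mathcal L_T^{\rm lin}$. Theorem 2 therefore follows from the next two lemmas, in which $\mu=0$ and $\kappa>0$.

**Lemma 4.** *There are kernels as in Theorem 2 whose loss is at most $\mathcal L_\infty^{\rm lin}+C\lambda r^{-3}$.*

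*Proof.* By (5), each frequency is a scalar linear filtering problem. After dividing spectra by $\lambda$, the state has variance $1$ and one-step correlation $a$. It is observed with gain $pb$ in noise of variance $\eta$.

Put $s=p^2b^2/\eta$ and $u=\sqrt{1-a^2}$. The steady-state Kalman filter has prediction variance $P$, gain $G$ and pole $\alpha$ given by

$$P=\frac{2u}{u(1-s)+\sqrt{u^2(1-s)^2+4s}},\qquad G=\frac{pbP}{\eta(1+sP)},\qquad\alpha=\frac a{1+sP}.$$

Thus $\mathcal L_\infty^{\rm lin}$ is attained by $\lambda+\sum_{j\ge0}Z_j(w_j)$, where $\hat w_j=\hat gG\alpha^j$. The tail $\bar w_j=\sum_{i\ge j}w_i$ has Fourier transform $\hat gG\alpha^j/(1-\alpha)$. All these kernels are radial.

*Kernel decay.* As functions of $\rho=|k|\in[0,\infty)$, $P$ and $G$ are smooth with bounded derivatives. Both $G$ and $1-\alpha$ have a simple zero at $\rho=0$, so $G/(1-\alpha)$ is also smooth with bounded derivatives. Furthermore, $-\log\alpha=\rho^2/2+\log(1+sP)\ge c\rho$. This gives

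$$|\partial_\rho^i\alpha^j|\le C_i(1+1/\rho)^ie^{-cj\rho}.$$

Say that a symbol has *order $d$* if, for $k\ne0$, its derivatives of each order $i\ge0$ are bounded by $C_i|k|^{d-i}e^{-c(1+j)|k|}$. The Gaussian factor $\hat g$ controls large $|k|$. So $\hat w_j$ has order $1$, and the transform of $\bar w_j$ has order $0$. The transform of $\bar w_0$ is a multiple of $\hat g$ plus a symbol of order $1$. Taking a spatial gradient raises the order by one.

Split a symbol of order $d$ smoothly into dyadic shells $|k|\approx t$. Integration by parts bounds the inverse transform of one shell by $Ct^{2+d}e^{-c(1+j)t}(1+t|x|)^{-3-d}$. Summing over shells gives $C(1+j+|x|)^{-2-d}$. Hence, for $i=0,1$,

$$|\nabla^iw_j(x)|\le C(1+j+|x|)^{-3-i},\qquad|\nabla^i\bar w_j(x)|\le C(1+j+|x|)^{-2-i},\tag{15}$$

$$|\bar w_0(x)|\le C(1+|x|)^{-3}.\tag{16}$$

*Localization.* With $\chi$ from Appendix C, let $\chi_r(x)=\chi(4x/r)$. Define

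$$v_j=\chi_r\cdot(w_j+\bar w_r/r)\quad\text{for }j<r,\tag{17}$$

and $v_j=0$ for $j\ge r$. The differences $d_j=w_j-v_j$ sum to $(1-\chi_r)\bar w_0$. By (15) and (16),

$$\|d_j\|\le C(r+j)^{-2},\qquad\|\nabla d_j\|\le C(r+j)^{-3},\qquad\Big\|\sum_jd_j\Big\|\le Cr^{-2}.$$

By orthogonality, the loss of $\hat U$ exceeds $\mathcal L_\infty^{\rm lin}$ by $\|\sum_jZ_j(d_j)\|^2$. Apply (5) and write $X_j=X_0+(X_j-X_0)$. The spectrum of $X_j-X_0$ is $2\lambda(1-a^j)\le\lambda j|k|^2$. Therefore

$$\Big\|\sum_jZ_j(d_j)\Big\|\le C\sqrt\lambda\Big[\Big(\sum_j\|d_j\|^2\Big)^{1/2}+\Big\|\sum_jd_j\Big\|+\sum_j\sqrt j\,\|\nabla d_j\|\Big]\le C\sqrt\lambda\,r^{-3/2}.\qquad∎$$

**Lemma 5.** *For finite $T$, $\mathcal L_T^{\rm lin}\le\mathcal L_T^*+CT^2$.*

*Proof.* The error of the best linear estimator has the form $\Sigma(f)$, with $\int f^2d\nu\le\lambda\|g\|^2$. It is orthogonal to $Z_j(\psi)$ for all $j<T$ and $\psi\in L^2$. Put $F=\mathbb E[\Sigma(f)\mid\mathcal F_T]$. By (4),

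$$\mathcal L_T^{\rm lin}-\mathcal L_T^*=\|F\|^2=\int f\dot F\,d\nu.\tag{18}$$

If $\kappa\lambda<T$, this is at most $\lambda\|g\|^2\le CT$. So assume $\kappa\lambda\ge T$.

For a nonempty set $I\subset\{0,\dots,T-1\}$, let $F_I((z_j)_{j\in I})$ be the expected iterated difference of $F$ when one measurement $z_j$ is added to each frame $j\in I$. Apply (3) to the clutter, conditionally on the targets and their detections. Jensen's inequality then gives

$$\sum_I(\kappa\lambda)^{|I|}\|F_I\|^2\le\|F\|^2.\tag{19}$$

Adding an object adds all of its measurements. Hence $\dot F(\omega)=\sum_IF_I((z_j)_{j\in I})$, where $I$ ranges over the nonempty sets of frames of age less than $T$ in which $\omega$ is measured.

A singleton $I=\{j\}$ contributes $\mathbb E[\Sigma(f)Z_j(F_{\{j\}})]=0$ to (18). For $|I|\ge2$, only targets contribute. The intensity of $(z_j)_{j\in I}$ then has density at most $\lambda$, because the motion densities are at most $1$ and adding sensor noise preserves the bound.

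By Cauchy–Schwarz and (19),

$$\|F\|^2\le\lambda\|g\|\sum_{|I|\ge2}\|F_I\|\le\lambda\|g\|\Big(\sum_{|I|\ge2}(\kappa\lambda)^{-|I|}\Big)^{1/2}\|F\|\le\frac{T\|g\|}\kappa\|F\|.$$

The last step uses $e^y-1-y\le y^2$ for $y=T/(\kappa\lambda)\le1$. Thus $\|F\|^2\le CT^2$. ∎
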